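\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zo}{\{0,1\}}

\begin{document}

\title{Quantum Query Exponents $1/2$, $3/2$ and $2$ for Estimating the Quality of a Well-Conditioned Linear Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang showed that a quantum computer can estimate the quality of a least-squares fit with $d$ parameters faster than his algorithm can find the fit. We ask how much of this survives when the square is replaced by another convex loss. We count queries to the entries of the data, and assume that the design matrix is balanced and has constant condition number, that the responses are bounded, and that the optimal loss is wanted to an arbitrarily small constant additive error. For least squares, known tools show that the optimal exponent of $d$ is $1/2$. We prove that it is exactly $3/2$ for every other convex loss of quadratic growth, and exactly $2$ for every convex loss of linear growth, such as the absolute, Huber and quantile losses. Classical sampling already achieves the exponent $2$. So in this setting robust regression has no polynomial quantum speedup in $d$, even if only the optimal loss is required. For growth $|t|^p$ with $1<p<2$ we show that the exponent lies between $1+1/p$ and $3/p$. Each lower bound holds with an arbitrarily small loss $\delta$ in the exponent, at an accuracy that depends on $\delta$ but not on $d$.
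\end{abstract}

\maketitle

\section{Introduction}

To fit a linear model, one chooses a \emph{loss function} $\ell$ and minimizes the average of $\ell(x_i\cdot\beta-y_i)$ over the data points $(x_i,y_i)$. The choice $\ell(t)=t^2$ gives least squares. When the data may contain outliers, one usually prefers a \emph{robust} loss that grows only linearly, such as $|t|$ or the Huber loss. In either case the minimum value measures how well a linear model explains the data.

Building on Wiebe, Braun and Lloyd \cite{wbl}, Wang \cite{wang} studied least squares when the data are given by oracles for their entries. He assumed that the data are \emph{balanced}, meaning that no data point is much longer than average, and that the design matrix has condition number at most $\kappa$. His algorithms use $\mathrm{poly}(d,\kappa,1/\epsilon)$ queries, however many data points there are. One of them finds the $d$ parameters. The other estimates the quality of the fit with only $\tilde O(d^{3/2}\kappa/\epsilon)$ queries, and he proposed to run it first as a cheap test of the model. He closed by asking about forms of regression other than ordinary least squares.

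The algorithms have since been improved. Block-encodings give faster least-squares solvers \cite{cgj}. Better Hamiltonian simulation \cite{low,brsl} brings the cost of Wang's test down to about $\sqrt d$ at constant $\kappa$ and $\epsilon$, as we explain in Section~\ref{sec:alg}; see also Ref.~\cite{bhk}. Quantum sparsification \cite{ag,lj} handles many other losses without any balance assumption. For $N$ dense data points it uses $\tilde O(d\sqrt{Nd})$ queries at constant accuracy. This improves the dependence on $N$, but it is about $d^2$ when $N$ is of order $d$.

In this paper we determine how far Wang's test can be extended to other losses. Let $\alpha(\ell)$ be the best exponent of $d$ in the quantum query complexity of estimating the optimal loss, for balanced designs and bounded responses, when the condition number and the accuracy are arbitrary constants. We obtain the following values.
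\begin{center}
\begin{tabular}{lll}
\hline
convex loss $\ell$ & examples & $\alpha(\ell)$\\
\hline
polynomial of degree two & least squares & $1/2$\\
any other loss of growth $t^2$ & expectile, reverse Huber & $3/2$\\
growth $|t|^p$, $1<p<2$ & $|t|^p$ & between $1+1/p$ and $3/p$\\
growth $|t|$ & absolute, Huber, quantile\quad & $2$\\
\hline
\end{tabular}
\end{center}
The main result is the lower bound in the last three rows (Theorem~\ref{thm:lower}). It holds for condition number at most $2$, at most $3d$ data points, and a response vector that is known in advance. In the second and fourth rows, the matching algorithms also find the fit, so testing has no advantage in the exponent over fitting. In the fourth row the matching algorithm is classical.

The earlier lower bounds that we know of concern other tasks or other regimes. Wang proved an $\Omega(\kappa/\log\kappa)$ bound for finding the least-squares fit. Chen and de Wolf \cite{cdw} proved quantum lower bounds for finding Lasso and ridge solutions, and Chen and Derezi\'nski \cite{cd} proved classical ones for finding an absolute-loss fit. Chakrabarti \emph{et al.}\ \cite{chko} treat sampling from a least-squares solution, where the quantum cost is about $\sqrt d$. The closest result is due to van Apeldoorn \emph{et al.}\ \cite{aggw}. They embed a composed Boolean function in a linear program and obtain a quadratic lower bound for its value, but the relative accuracy they need is inverse polynomial. At constant accuracy, the few input bits that decide such a function no longer affect the optimum noticeably. We are not aware of an earlier superlinear bound for the optimal loss at constant accuracy and condition number.

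Our lower bound has three steps. First, we construct a hard partial Boolean function that is computed by a constant-depth network of isometries and squaring gates. This step adapts the hardness amplification of Bun and Thaler \cite{bt,bkt}; Apers \emph{et al.}\ \cite{amss} used one round of that method for a related gap problem. Second, we show that any non-quadratic loss can simulate such a network exactly. Here we borrow the idea of running a feed-forward network as the minimizer of an energy with geometrically decreasing layer weights \cite{xs}. Third, we hide each input bit in a row sum of the design matrix. The cost of reading a bit is then governed by the size of the optimal coefficients, which a bounded condition number would seem to keep small. However, a single data point of high \emph{leverage} can repair the condition number while being almost invisible to a loss of slow growth. This raises the cost per bit from about $\sqrt d$ to about $d^{1/p}$, and it is the reason that the exponent depends on the growth of the loss.

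Section~\ref{sec:prelim} fixes the model and lists the results that we quote. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:hard} constructs the hard function, and Section~\ref{sec:lower} turns it into a regression problem. Section~\ref{sec:disc} describes what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For $u\in\R^N$ we put $\|u\|_{L^p}=(\frac1N\sum_i|u_i|^p)^{1/p}$. Following Ref.~\cite{wang}, a matrix $X\in\R^{N\times d}$ with rows $x_i$ is \emph{balanced} if
\[
\sigma(X):=\frac{\max_i\|x_i\|}{(\frac1N\sum_i\|x_i\|^2)^{1/2}}\le100 .
\]
For a partial Boolean function $f$, $Q(f)$ is its bounded-error quantum query complexity. We write $\deg(f)$ for the least degree of a polynomial that maps the whole cube into $[0,1]$ and is within $1/3$ of $f$ on the domain of $f$. Replacing $1/3$ by $1/10$ changes this degree by at most a constant factor.

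\subsection{Regression with a Convex Loss}

A \emph{loss} is a convex function $\ell:\R\to[0,\infty)$. It is \emph{non-quadratic} if it is not a polynomial of degree at most two. It has \emph{growth $p$} if $\ell(t)=\Theta(|t|^p)$ as $|t|\to\infty$. For a data set $(X,y)$ we define
\[
\cL(\beta)=\frac1N\sum_{i=1}^N\ell(x_i\cdot\beta-y_i),\qquad \cL^*=\inf_{\beta\in\R^d}\cL(\beta).
\]
Our data are those of Ref.~\cite{wang} multiplied by $\sqrt N$. For $\ell(t)=t^2$ and $\|y\|_{L^2}=1$, the quality of fit studied there is $1-\cL^*$.

\subsection{Problem Statement}

One query returns one entry of $X$ or $y$, and queries may be made in superposition. We treat entries as exact real numbers and count only queries. In our lower bounds every entry is a known function of at most one hidden bit, so the way in which an oracle encodes its answer does not matter.

\begin{problem}[$\ell$-LR-Q]
Let $X\in\R^{N\times d}$ be balanced, let the singular values of $X/\sqrt N$ lie in $[1/\kappa,1]$, and let $\|y\|_\infty\le B$. Estimate $\cL^*$ within additive error $\epsilon$, with probability at least $2/3$.
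\end{problem}

\begin{problem}[$\ell$-LR-P]
Under the same assumptions, output $\beta$ with $\cL(\beta)\le\cL^*+\epsilon$, with probability at least $2/3$.
\end{problem}

The \emph{exponent} $\alpha(\ell)$ is the infimum of all $a$ such that, for all fixed $\kappa$, $B$ and $\epsilon$, a quantum algorithm solves $\ell$-LR-Q with $O(d^a)$ queries, uniformly in $N$.

Put $\Sigma=X^TX/N$. The assumptions give $\|x_i\|\le100\sqrt d$, and hence
\begin{equation}
|x_i^T\Sigma^{-1}x_j|\le\Gamma:=10^4\kappa^2d\qquad(i,j\in[N]).
\label{eq:lev}
\end{equation}

\subsection{Quoted Results}

\begin{fact}[\cite{ko}]
\label{f:mean}
Given a quantum circuit that samples a real random variable of standard deviation $s$, one can estimate its mean within $s/T$, with probability $1-\delta$, using the circuit and its inverse $O(T\log(1/\delta))$ times.
\end{fact}

\begin{fact}[\cite{brsl}, Eq.~(1.1)]
\label{f:sim}
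If $H$ is an $m\times m$ Hermitian matrix whose rows have norm $O(1)$, then $e^{-iH}$ can be implemented to any constant precision with $O(\sqrt m)$ entry queries.
\end{fact}

\begin{fact}[\cite{bbcmw,hls,lmrss,kimmel}]
\label{f:comp}
For all partial Boolean functions, $Q(f)=\Omega(\deg f)$ and $Q(f\circ f')=\Omega(Q(f)Q(f'))$. Here $f\circ f'$ applies $f'$ to disjoint blocks, and the implied constants are absolute.
\end{fact}

\begin{fact}[\cite{nw}]
\label{f:count}
Let $n$ and $s$ be even with $2\le s\le n/2$. Deciding whether a vector in $\{\pm1\}^n$ has sum $0$ or sum $s$ takes $\Omega(n/s)$ quantum queries.
\end{fact}

\section{Finding the Fit and Estimating Its Quality}
\label{sec:alg}

The algorithms in this section are assembled from known techniques. We include them to show that the lower bound is tight. Implied constants may depend on $\ell$, $\kappa$, $B$ and $\epsilon$, and we assume $\epsilon<1$ and $d\ge2$.

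\begin{theorem}
\label{thm:ls}
If $\ell$ is a polynomial of degree two, then $\ell$-LR-Q can be solved with $O(\sqrt{d\log d})$ quantum queries. For suitable constants $\kappa$, $B$ and $\epsilon$ it requires $\Omega(\sqrt d)$ queries.
\end{theorem}

\begin{proof}
After shifting $y$ and rescaling, we may take $\ell(t)=t^2$. The vectors $(\Sigma^{-1/2}x_i,y_i)$ have squared norm $O(d)$, and their second-moment matrix has norm $O(1)$. By the matrix Bernstein inequality \cite{tropp}, $m=O(d\log d)$ uniformly sampled rows preserve this matrix to within any constant $\eta$ in spectral norm. The sampled loss then differs from $\cL(\beta)$ by at most $\eta(1+\|\Sigma^{1/2}\beta\|^2)$. Both minimizers have $\|\Sigma^{1/2}\beta\|=O(1)$, so the optimum changes by $O(\eta)$.

For the sample $(X',y')$, the optimum is $(\|y'\|^2-\|\Pi y'\|^2)/m$, where $\Pi$ projects onto the range of $X'$. One can prepare $y'/(B\sqrt m)$ as a flagged component of a state with $O(1)$ queries. Wang's test \cite{wang} estimates the weight of its projection using $O(1)$ controlled applications of $e^{-iA}$, where $A$ is the Hermitian dilation of $X'/\sqrt m$. Fact~\ref{f:sim} implements each of them with $O(\sqrt m)$ queries.

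For the lower bound, take $N=2d-1$, $y=\one$ and $X=\sqrt N\,\mathrm{diag}(u,I_{d-1})$, where $u\in\R^d$ is a column. If all entries of $u$ equal $1/(2\sqrt d)$, then $\cL^*=0$. If one of them is changed to $1/2$, then $\cL^*=1/4+o(1)$. Both matrices are balanced and satisfy the assumption with $\kappa=2$, and telling them apart is unstructured search.
\end{proof}

\begin{lemma}
\label{lem:ip}
Let $a$ be a known vector and let $x$ be given by entry queries. With $O(T\log(1/\delta))$ queries one can estimate $a\cdot x$ within $\|a\|\|x\|/T$, with probability $1-\delta$.
\end{lemma}

\begin{proof}
Choose $j$ with probability $a_j^2/\|a\|^2$ and output $\|a\|^2x_j/a_j$. This variable has mean $a\cdot x$ and second moment at most $\|a\|^2\|x\|^2$. Apply Fact~\ref{f:mean}.
\end{proof}

\begin{theorem}
\label{thm:gd}
If $\ell$ has growth $p\in[1,2]$, then $\ell$-LR-P and $\ell$-LR-Q can be solved with $O(d^{3/p}\log d)$ quantum queries.
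\end{theorem}

\begin{proof}
A minimizer $\hat\beta$ exists, and $\cL(\hat\beta)\le\cL(0)=O(1)$ gives $\|X\hat\beta\|_{L^p}=O(1)$. By Eq.~\eqref{eq:lev}, $\|X\beta\|_\infty\le\sqrt\Gamma\|X\beta\|_{L^2}$. Combining this with $\|u\|_{L^2}^2\le\|u\|_\infty^{2-p}\|u\|_{L^p}^p$ shows that $\|\hat\beta\|\le R$ for a known $R=O(d^{1/p-1/2})$ with $R\ge1$. Convexity and the growth condition also give
\begin{equation}
s^2=O(1+\ell(t))\qquad\text{whenever } s\in\partial\ell(\tilde t)\text{ and }|\tilde t-t|\le1 .
\label{eq:self}
\end{equation}

\textbf{Algorithm:} Let $\eta$ be a small constant. Start from $\beta_0=0$ and repeat the following for $k=0,\dots,T-1$, where $T=\lceil R^2/\eta^2\rceil$.
\begin{enumerate}
\item Draw $d$ rows uniformly and independently. For each, compute an estimate $\tilde t_i$ of $t_i=x_i\cdot\beta_k-y_i$ within $\eta$, and choose $s_i\in\partial\ell(\tilde t_i)$.
\item Let $g=\frac1d\sum_is_ix_i$. Compute $\tilde g$ with $\|\tilde g-g\|\le(\eta/R)(\frac1d\sum_is_i^2)^{1/2}$.
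\item Let $\beta_{k+1}$ be the projection of $\beta_k-\eta\tilde g$ onto the ball of radius $R$.
\end{enumerate}
Output the average $\bar\beta$ of $\beta_0,\dots,\beta_{T-1}$. To estimate $\cL^*$, draw $\lceil d/\eta^2\rceil$ further rows, estimate their residuals at $\bar\beta$ within $\eta$, and average the resulting losses.

\textbf{Correctness:} Each call of Lemma~\ref{lem:ip} is run with inverse polynomial failure probability. We may therefore analyze the process in which a failed estimate is replaced by the exact value. Condition on $\beta_k$, and let $\hat t_i$ be the residual at $\hat\beta$. The subgradient inequality and Eq.~\eqref{eq:self} give
\[
s_i(t_i-\hat t_i)\ge\ell(t_i)-\ell(\hat t_i)-O(\eta)(1+\ell(t_i)).
\]
The pairs $(x_i,s_i)$ are independent and $\Sigma\preceq I$, so
$\E\|g\|^2\le\|\E s_ix_i\|^2+\E s_i^2\|x_i\|^2/d=O(1+\cL(\beta_k))$. It follows that
\[
\E\|\beta_{k+1}-\hat\beta\|^2\le\|\beta_k-\hat\beta\|^2-2\eta(\cL(\beta_k)-\cL^*)+O(\eta^2)(1+\cL(\beta_k)).
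\]
Summing over $k$ and using convexity gives $\E\cL(\bar\beta)-\cL^*=O(\eta)$. At $\bar\beta$ each row has loss $O((\sqrt dR)^p)=O(d)$, so the loss of a random row has variance $O(d)\cL(\bar\beta)$. By Markov's and Chebyshev's inequalities, both outputs are correct with probability $2/3$ if $\eta$ is small enough.

\textbf{Complexity:} Step 1 applies Lemma~\ref{lem:ip} to $d$ rows. Step 2 applies it to the $d$ columns of the sample, whose squared norms sum to $O(d^2)$. In both steps $O(\sqrt dR\log d)$ queries per call suffice. The total is $O(d^{3/2}R^3\log d)=O(d^{3/p}\log d)$.
\end{proof}

The next proof is a version of the usual argument for $\ell_1$ row sampling \cite{cp}.

\begin{theorem}
\label{thm:cl}
If $\ell$ has growth $1$, then $\ell$-LR-P and $\ell$-LR-Q can be solved with $O(d^2\log d)$ classical queries.
\end{theorem}

\begin{proof}
\textbf{Algorithm:} Read $m=O(d\log d)$ uniformly random rows $i_1,\dots,i_m$ and minimize their average loss $\hat\cL$.

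\textbf{Correctness:} The loss is Lipschitz. There is a constant $C$ such that $\cL(\beta)\ge\cL(0)+1$ whenever $\|X\beta\|_{L^1}\ge C$. Let $\mathcal K=\{\beta:\|X\beta\|_{L^1}\le C\}$. It suffices to show that $|\hat\cL-\cL|\le\epsilon/2$ on $\mathcal K$, since convexity then places the minimizers of $\hat\cL$ in $\mathcal K$. By symmetrization and contraction \cite{lt},
\[
\E\sup_{\mathcal K}|\hat\cL-\cL|=O(m^{-1/2})+O(1)\,\E\sup_{\beta\in\mathcal K}|u\cdot\beta|,\qquad u=\frac1m\sum_{k}\pm x_{i_k},
\]
with independent random signs.

Put $a_j=u^T\Sigma^{-1}x_j$, so that $u\cdot\beta=\frac1N\sum_ja_j(x_j\cdot\beta)$. The same identity with $x_i$ in place of $u$ gives $\|X\beta\|_\infty\le\Gamma\|X\beta\|_{L^1}$. H\"older's inequality with $r=2\lceil\log d\rceil$ then gives $|u\cdot\beta|\le C\Gamma^{1/r}\|a\|_{L^r}$ on $\mathcal K$, and $\Gamma^{1/r}=O(1)$. Each $a_j$ is an average of $m$ independent centered variables whose magnitude and variance are at most $\Gamma$. So Bernstein's inequality gives $\E\|a\|_{L^r}=O(\sqrt{r\Gamma/m}+r\Gamma/m)$. This is as small as we wish for a suitable $m=O(d\log d)$, and Markov's inequality finishes the proof.
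\end{proof}

\section{A Hard Function with a Lossless Circuit}
\label{sec:hard}

A \emph{lossless circuit} of depth $D$ has layers of wires $I_0,\dots,I_D$ and sets $J_1,\dots,J_D$ of \emph{discarded} wires. Each wire $j$ has a weight $\mu_j>0$, and for a vector on a set of wires we write $\|v\|_\mu^2=\sum_j\mu_jv_j^2$. Layer $I_0$ has $n$ wires of weight $1/n$, and $I_D$ has one wire, of weight $\mu_{\rm out}$. Step $t$ consists of linear maps $A_t:\R^{I_{t-1}}\to\R^{I_t}$ and $B_t:\R^{I_{t-1}}\to\R^{J_t}$ such that
\begin{equation}
\|A_tv\|_\mu^2+\|B_tv\|_\mu^2=\|v\|_\mu^2\qquad\text{for all } v\in\R^{I_{t-1}}.
\label{eq:iso}
\end{equation}
On input $z\in\zo^n$ we set $v_0=z$ and obtain $v_t$ by squaring every entry of $A_tv_{t-1}$. The circuit \emph{computes} a partial function $f$ if, for every $z$ in the domain of $f$, all entries of $A_tv_{t-1}$ lie in $\{-1,0,1\}$, all entries of $B_tv_{t-1}$ lie in $[-1,1]$, and $v_D=f(z)$.

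The \emph{size} of a circuit is its number of wires. A family of circuits is \emph{tame} if its depth and total weight are $O(1)$, $\mu_{\rm out}=\Omega(1)$, and its size is polynomial in $n$. The following operations on Boolean wires satisfy Eq.~\eqref{eq:iso}, as does discarding a wire.
\begin{itemize}
\item \emph{Copy.} Replace a wire of weight $\mu$ by $q$ copies of weight $\mu/q$.
\item \emph{Merge.} Given $q$ wires of weight $\mu/q$ that will hold equal values, keep their mean with weight $\mu$. Discard the $q$ deviations from the mean, each with weight $\mu/q$.
\item \emph{Xor.} Given wires $u,u'$ of weight $\mu$, keep $u-u'$ with weight $\mu/2$ and discard $(u+u')/2$ with weight $2\mu$. The square of the kept wire is $u\oplus u'$.
\end{itemize}

We now transform a partial function $f$ on $n$ bits into a harder function $f'$. As in Refs.~\cite{bt,bkt}, the input of $f$ is presented as an unsorted list. Our version keeps the entries of the list distinct, which is what allows a lossless circuit to decode it.

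Fix a power of two $k\ge8$; implied constants may depend on $k$. Let $L$ be the least power of two with $L\ge3nk$, and let $b$ be the least multiple of $k$ with $2^b>nk$. Identify $[n]\times[k]$ with a set of nonzero strings in $\zo^b$. A list $(e_1,\dots,e_L)$ of strings in $\zo^b$ is \emph{legal} if its nonzero entries are distinct elements of $[n]\times[k]$ and the string $x\in\zo^n$ given by
\[
x_a=\#\{c\in[k]:(a,c)\text{ occurs in the list}\}\bmod2
\]
lies in the domain of $f$. To \emph{encode} a list, cut each entry into $k$ pieces of $b/k$ bits and write down all $2^{b/k}$ parities of each piece. This takes $n'=Lk2^{b/k}=\Theta(n^{1+1/k})$ bits. The function $f'$ is defined on encodings of legal lists, and its value is $f(x)$.

\begin{lemma}
\label{lem:amp}
If $n$ is large, $1\le T\le n^{1-4/k}$ and $\deg(f)\ge T$, then $\deg(f')=\Omega(n^{1/2-2/k}\sqrt T)$.
\end{lemma}

\begin{proof}
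Let $s=\lfloor n^{1/2-2/k}/\sqrt T\rfloor\ge1$. Suppose that a polynomial $P$ of degree $T'<(s+1)T$ maps the cube into $[0,1]$ and is within $1/10$ of $f'$ on its domain. We will derive a contradiction. Note that $T'\le2sT\le L$.

We first symmetrize, as in Ref.~\cite{amb}. Let $h$ be a vector of nonnegative integers indexed by $[n]\times[k]$, with sum $|h|\le L$. Let $\bar P(h)\in[0,1]$ be the average of $P$ over the encodings of all lists in which each $e$ occurs $h_e$ times and the other entries are zero. Each monomial of $P$ depends on at most $T'$ entries. The probability that these take prescribed values is a constant times a product of falling factorials of the $h_e$ and of $L-|h|$. Hence $\bar P$ is a polynomial of degree at most $T'$, and we use it for all $h$.

A finite difference of $\bar P$ of order $j\le T'$ at the origin has magnitude at most $2^j$. So for $0<\lambda\le1$ and every nonnegative integer vector $h$, Newton's formula gives
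\[
|\bar P(h)|\le\sum_{j\le T'}2^j\binom{|h|}{j}\le(2/\lambda)^{T'}e^{\lambda|h|}.
\]
Take $q=\lceil7n^{2/k}\rceil$ and $\lambda=1/(4qs)$. Then $\lambda^{-1}T'\ln(2/\lambda)=O(qs^2T\log n)=o(n)$, so $(2/\lambda)^{T'}\le e^{\lambda nk}$. Treating $|h|\le L$ and $|h|>L\ge3nk$ separately, we get
\begin{equation}
|\bar P(h)|\le1+e^{2\lambda(|h|-nk)}.
\label{eq:growth}
\end{equation}

Next we interpolate at square nodes, as in the dual polynomial for OR \cite{spalek}. Every univariate polynomial $\pi$ of degree at most $s$ satisfies $\pi(1)=\sum_{j=0}^sc_j\pi(qj^2)$, where the Lagrange coefficients $c_j$ sum to $1$. For $j\ge1$,
\[
|c_j|\le\frac1{qj^2}\prod_{i\in[s]\setminus\{j\}}\frac{i^2}{|j^2-i^2|}
=\frac{2}{qj^2}\,\frac{(s!)^2}{(s-j)!\,(s+j)!}\le\frac2{qj^2}\,e^{-j^2/(2s)}.
\]
Thus the signed measure $\rho=\sum_{j\ge1}c_j(\delta_0-\delta_{qj^2})$ agrees with $\delta_0-\delta_1$ on polynomials of degree at most $s$, and
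\begin{equation}
\int e^{2\lambda t}\,d|\rho|(t)\le\sum_{j\ge1}\frac4{qj^2}\le n^{-2/k}.
\label{eq:rho}
\end{equation}

Let $\upsilon$ be the uniform distribution on $\zo^k$, and put $\varphi=2^{-k}(\delta_0-\delta_1)^{\otimes k}$ and $\psi=2^{-k}\rho^{\otimes k}$. Then $\upsilon+(-1)^{x_a}\varphi$ is the uniform distribution on strings of parity $x_a$. View $h$ as $n$ blocks of length $k$, and define, for $x\in\zo^n$,
\[
P_0(x)=\int\bar P\;d\bigotimes_{a}\big(\upsilon+(-1)^{x_a}\varphi\big),\qquad
P_1(x)=\int\bar P\;d\bigotimes_{a}\big(\upsilon+(-1)^{x_a}(\varphi-\psi)\big).
\]
The function $P_0$ takes values in $[0,1]$. On the domain of $f$ it is an average of $P$ over legal lists that represent $x$, so it is within $1/10$ of $f$.

The measure $\varphi-\psi$ annihilates polynomials of degree at most $s$. So a monomial of $\bar P$ contributes to the Fourier coefficient of $P_1$ at $S\subseteq[n]$ only if it has degree greater than $s$ in every block of $S$. Hence $P_1$ has degree at most $T'/(s+1)<T$.

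Finally, expand $P_1-P_0$ according to the nonempty set $S$ of blocks in which $\psi$ is chosen. The other blocks carry probability distributions on $\zo^k$. By Eqs.~\eqref{eq:growth} and \eqref{eq:rho}, the term for $S$ has magnitude at most $2n^{-2|S|}$. So $|P_1-P_0|\le2((1+n^{-2})^n-1)=O(1/n)$ everywhere. After a slight affine rescaling, $P_1$ contradicts $\deg(f)\ge T$.
\end{proof}

\begin{lemma}
\label{lem:circ}
If a family of functions $f$ has tame circuits, then so does the family of functions $f'$.
\end{lemma}

\begin{proof}
For $i\in[L]$ and $\chi\in\zo^b$, the bit $w_{i\chi}=\chi\cdot e_i\bmod2$ is the xor of $k$ input bits, one from each piece of $e_i$. Every input bit is needed for exactly $2^{b-b/k}$ strings $\chi$. So one copy step and $\log_2k$ xor steps produce all the $w_{i\chi}$, each with weight $\mu2^{-b}$, where $\mu=1/(Lk^2)$.

Let $\hat w_{ie}=2^{-b}\sum_\chi(-1)^{\chi\cdot e}w_{i\chi}$, and let $H$ be an $L\times L$ Hadamard matrix. The next step keeps the wires
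\[
u_{je}=-2\sum_{i}H_{ji}\hat w_{ie}\qquad(j\in[L],\ e\ne0)
\]
with weight $\mu/(4L)$, and discards the $\hat w_{i0}$ with weight $\mu$. Equation~\eqref{eq:iso} holds by Parseval's identity. The total weight of this step is $O((2^b+L)\mu)=O(1)$.

On the encoding of a list, $\hat w_{i0}\in\{0,1/2\}$, and for $e\neq0$ the number $-2\hat w_{ie}$ is the indicator of $e_i=e$. In a legal list each $e\ne0$ occurs at most once. So $u_{je}\in\{-1,0,1\}$, and for every $j$ the square $u_{je}^2$ is the indicator that $e$ occurs.

We merge over $j$, discard the strings $e$ outside $[n]\times[k]$, and apply $\log_2k$ xor steps. This yields the bits $x_a$, each with weight $\mu/(4k)=\Theta(1/n)$. We finish with the circuit for $f$, whose weights are scaled by the factor $n\mu/(4k)=\Theta(1)$.
\end{proof}

\begin{lemma}
\label{lem:hard}
For every $\delta>0$ there is an integer $r$ with the following property. For all large $m$ there is a partial function $f$ on $n=m^r$ bits with $Q(f)=\Omega(n^{1-\delta})$, and these functions have tame circuits of size $O(n^{1+\delta})$.
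\end{lemma}

\begin{proof}
Call $a\in[0,1)$ \emph{attainable} if there are functions on $m$ bits, for all large $m$, that have tame circuits and degree $\Omega(m^a)$. The function that distinguishes $0^m$ from $1^m$ is computed by one merge, so $0$ is attainable.

If $a$ is attainable and $a<1-4/k$, then by Lemmas~\ref{lem:amp} and \ref{lem:circ} so is
\[
\frac{(1+a)/2-2/k}{1+1/k},
\]
provided that this number is nonnegative. Here we fill in missing input lengths by adding bits that are discarded at once. This costs only constant factors, because $n'=\Theta(n^{1+1/k})$. Since $k$ can be arbitrarily large, the supremum of the attainable numbers is $1$.

So there are functions on $m$ bits with $Q=\Omega(m^{1-\delta})$ and tame circuits of size $O(m^C)$, for some $C$. Let $f$ be the $r$-fold composition of such a function with itself, where $r=\lceil C/\delta\rceil$. By Fact~\ref{f:comp}, $Q(f)=\Omega(n^{1-\delta})$. Arrange copies of the circuit in a tree, scaling the weights of each copy to match its inputs. The result is a tame circuit of size $O(m^{r-1+C})=O(n^{1+\delta})$.
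\end{proof}

\section{Lower Bound on the Complexity of Estimating the Optimal Loss}
\label{sec:lower}

Throughout this section $\ell$ is a non-quadratic loss. We begin by extracting a squaring gate from it.

\begin{lemma}
\label{lem:gate}
There are a constant $K>0$ and functions $\Phi(u,v)$ and $\Psi(v)$ with the following properties. Each function is a positive combination of at most two terms of the form $\ell(\text{affine function})$, plus a multiple of $v$.
\begin{enumerate}
\item $(Ku,-v)\in\partial\Phi(u,v)$ whenever $u\in\{-1,0,1\}$ and $v=u^2$.
\item $\Psi'(v)=v/2$ for $v\in\zo$, but $\Psi(1)-\Psi(0)\ne1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $c\in\R$ and $a>0$ such that $\ell$ is differentiable at $c$ and $c\pm a$, and
\[
\zeta_0:=\ell'(c+a)+\ell'(c-a)-2\ell'(c)\ne0 .
\]
Otherwise $\ell(c+a)+\ell(c-a)-2\ell(c)$ would be independent of $c$ for every $a$. Every mollification of $\ell$ would then have a constant second derivative, and $\ell$ would be a polynomial of degree at most two.

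Choose a small $\tau$ whose sign is opposite to that of $\zeta_0$. Let $p_0=\ell'(c)$, choose $p_\pm\in\partial\ell(c\pm a+\tau)$, and put $\zeta=p_++p_--2p_0$. Subgradients are continuous at points of differentiability, so $\tau\zeta<0$ if $|\tau|$ is small enough. Also $p_-\le p_0\le p_+$, and these numbers are not all equal. Define
\[
\Phi(u,v)=\frac{\ell(c+au+\tau v)+\ell(c-au+\tau v)-2\tau p_0v}{|\tau\zeta|},\qquad K=\frac{a(p_+-p_-)}{|\tau\zeta|}>0.
\]
The chosen slopes give the subgradient $(0,0)$ at $(0,0)$, and the subgradient $(\pm K,-1)$ at $(\pm1,1)$.

If the trapezoid rule integrated $\ell'$ exactly on all of $[c-a,c]$, $[c,c+a]$ and $[c-a,c+a]$, then $\zeta_0$ would vanish. So it is inexact on one of them, say $[t_0,t_1]$. In particular $\ell'(t_1)>\ell'(t_0)$. Put
\[
\Psi(v)=\frac{\ell(t_0+(t_1-t_0)v)-(t_1-t_0)\ell'(t_0)v}{2(t_1-t_0)(\ell'(t_1)-\ell'(t_0))}.
\]
Then $\Psi'(0)=0$ and $\Psi'(1)=1/2$. The equation $\Psi(1)-\Psi(0)=1/4$ would say that the rule is exact on $[t_0,t_1]$.
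\end{proof}

Let a lossless circuit compute $f$, and let $z$ be in the domain of $f$. Put $\theta=1/(2K)$, $\Psi_0(v)=v^2/4$ and $\Psi_1=\Psi$. For $\iota\in\zo$ we define a convex function of variables $w_t\in\R^{I_t}$, $0\le t\le D$:
\begin{equation}
\begin{split}
E_\iota(w)={}&\frac14\|w_0-2z\|_\mu^2+\theta^D\mu_{\rm out}\Psi_\iota(w_D)\\
&+\sum_{t=1}^D\theta^t\Big[\frac14\|w_t\|_\mu^2+\frac K2\|B_tw_{t-1}\|_\mu^2+\sum_{j\in I_t}\mu_j\Phi\big((A_tw_{t-1})_j,w_{t,j}\big)\Big].
\end{split}
\label{eq:energy}
\end{equation}

\begin{lemma}
\label{lem:energy}
Let $v=(v_0,\dots,v_D)$ be the computation of the circuit on $z$. At $w=v$, the subgradients from Lemma~\ref{lem:gate} and the gradients of the remaining terms of $E_\iota$ sum to zero. Moreover,
\begin{equation}
E_1(v)-E_0(v)=\theta^D\mu_{\rm out}\big(\Psi(f(z))-f(z)/4\big).
\label{eq:read}
\end{equation}
\end{lemma}

\begin{proof}
We take gradients and adjoints with respect to the weighted inner products. For $t<D$, the bracket with index $t+1$ contributes
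\[
\theta^{t+1}K(A_{t+1}^*A_{t+1}+B_{t+1}^*B_{t+1})v_t=\theta^tv_t/2
\]
to the gradient in $w_t$, by Eq.~\eqref{eq:iso}. For $t=D$, the term $\Psi_\iota$ contributes the same amount. For $t\ge1$, the bracket with index $t$ contributes $\theta^t(v_t/2-v_t)$. For $t=0$, the first term contributes $(v_0-2z)/2=-v_0/2$. In every case the sum is zero. Equation~\eqref{eq:read} holds because the two functions differ only in $\Psi_\iota$.
\end{proof}

Thus both functions are minimized by the computation of the circuit, and the difference of their minima reveals $f(z)$. The next lemma lets us express their quadratic terms through $\ell$.

\begin{lemma}
\label{lem:sq}
There is a constant $B_0=B_0(\ell)$ such that, for all $H\ge1$ and $0<\eta<1/4$, there is a function
\[
G(t)=\sum_{j=1}^J\omega_j\big[\ell(c_j+\xi t)+\ell(c_j-\xi t)\big]-C,\qquad \omega_j>0,\quad|c_j|\le B_0,\quad0<\xi\le1/H,
\]
with $|G(t)-t^2|\le\eta$ for $|t|\le H+1$. This function satisfies $G(t)\ge2at-a^2-\eta$ for all $t\in\R$ and $|a|\le H$.
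\end{lemma}

\begin{proof}
Since $\ell$ is not affine, there is a smooth kernel $\phi\ge0$, supported in some interval $[-B_0,B_0]$, such that $\tilde\ell(t)=\int\ell(c+t)\phi(c)\,dc$ has $\tilde\ell''(0)>0$. As $\xi\to0$, the function
$(\tilde\ell(\xi t)+\tilde\ell(-\xi t)-2\tilde\ell(0))/(\xi^2\tilde\ell''(0))$
tends to $t^2$ uniformly on bounded sets. Fix a small $\xi$ and replace the integrals by fine Riemann sums.

The convex function $G(t)-2at+a^2$ is within $\eta$ of $(t-a)^2$ on $[a-1,a+1]$. It is therefore at least $-\eta$ there, and it is larger at both endpoints than at $a$. By convexity it is at least $-\eta$ everywhere.
\end{proof}

We will store $z$ in the row sums of a matrix. The parameter $g$ below is the size of the regression coefficients that multiply this matrix.

\begin{lemma}
\label{lem:Z}
Let $n$ be even, $g\ge1$, and $s=2\lceil\sqrt n\ln n/(2g)\rceil$. Let $z\in\zo^n$, and let $W\in\{\pm1\}^{n\times n}$ have row sums $sz_1,\dots,sz_n$. Permute the entries of each row uniformly and independently, and divide by $gs$ to obtain $Z$. Then $Z(g\one)=z$, and with probability $1-o(1)$,
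\[
\|Z\|\le3,\qquad\|Z^Tz\|_\infty\le2 .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Note that $gs\ge\max\{s,\sqrt n\ln n\}$. A permuted row has squared norm $n$. Its second-moment matrix has eigenvalue at most $s^2/n$ on $\one$, and at most $2$ on the orthogonal complement. The matrix Chernoff bound \cite{tropp} shows that, with probability $1-o(1)$, the squared norm of the permuted matrix is at most $6s^2+O(n\log n)\le9(gs)^2$.

Each entry of $Z^Tz$ is a sum of at most $n$ independent terms of magnitude $1/(gs)$, and its mean lies in $[0,1/g]$. By Hoeffding's inequality it deviates from its mean by more than $1$ with probability at most $2e^{-(\ln n)^2/2}$. A union bound completes the proof.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\ell$ be a non-quadratic loss. Let $p=2$, or let $p\in[1,2)$ be such that $\ell(t)=O(|t|^p)$ as $t\to+\infty$ or as $t\to-\infty$. There is a constant $B=B(\ell)$ such that for every $\delta>0$ there is an $\epsilon>0$, independent of $d$, for which $\ell$-LR-Q with $\kappa=2$ requires
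\[
\Omega(d^{1+1/p-\delta})
\]
quantum queries. This holds even if $N\le3d$, $\sigma(X)\le4$, and $y$ is known.
\end{theorem}

\begin{proof}
We prove the bound with $5\delta$ in place of $\delta$, for small $\delta$. Implied constants may depend on $\ell$ and $\delta$. Given a large $d$, take $f$ from Lemma~\ref{lem:hard}, on an even number $n=\Theta(d^{1/(1+2\delta)})$ of bits. Its circuit has size $o(d)$. Put
\[
g=1\quad\text{if }p=2,\qquad\qquad g=d^{1/p-1/2}/\ln d\quad\text{if }p<2 .
\]
We are given query access to a matrix $W$ as in Lemma~\ref{lem:Z}, with $z$ in the domain of $f$, and we will compute $f(z)$ by solving two regression problems. We choose the row permutations ourselves and assume that the conclusion of that lemma holds. By tameness and Lemma~\ref{lem:gate}, the two possible values of Eq.~\eqref{eq:read} are known and differ by at least a constant $\Delta>0$. So it suffices to estimate each $E_\iota(v)$ with error less than $\Delta/4$. Fix $\iota$.

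\textbf{The objective:} Absorb the linear parts of $\Phi$ and $\Psi$ into the terms $\|w_t\|_\mu^2/4$ by completing squares. Up to a known constant, $E_\iota$ is then a positive combination of $o(d)$ terms, with total weight $O(1)$. Each term is either $\ell$ of an affine function or the square of an affine function.

Introduce new variables $\gamma\in\R^n$, with mean $\bar\gamma$, and replace $z$ by $Z\gamma$ in Eq.~\eqref{eq:energy}. The \emph{input squares} become $(w_{0,i}-2(Z\gamma)_i)^2$, each with weight $1/(4n)$. Then add $2n$ \emph{anchor squares}, each with weight $\Lambda/n$:
\[
(\gamma_c-\bar\gamma)^2\quad\text{for each }c\in[n],\qquad\text{and }n\text{ copies of}\quad(\bar\gamma/g-1)^2 .
\]
Here $\Lambda\ge100$ is a constant with $5/\Lambda\le\Delta/20$. We call $(w,\gamma)=(v,g\one)$ the \emph{ideal point}. The new objective has the value $E_\iota(v)$ there. Let $H\ge1$ be a constant that bounds, for every square, both the constant term of its affine function and the value of that function at the ideal point.

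We bound the objective from below by replacing each term with an affine minorant. For all terms except the anchors, use the supporting lines at the ideal point that appear in Lemma~\ref{lem:energy}. Their sum has gradient zero in $w$. Its gradient in $\gamma$ is $F/n$, where $F=Z^Tz$. We have $\|F\|_\infty\le2$, and the mean of the entries of $F$ is $\bar F=\|z\|^2/(gn)\le1/g$. For the anchors, use the tangents $t\mapsto2at-a^2$ with
\[
a=-\frac{F_c-\bar F}{2\Lambda}\quad\text{for }(\gamma_c-\bar\gamma)^2,\qquad\qquad a=-\frac{g\bar F}{2\Lambda}\quad\text{for }(\bar\gamma/g-1)^2 .
\]
Together these have gradient $-F/n$ in $\gamma$. So the sum of all the minorants is a constant function. The two values of $a$ have magnitude at most $2/\Lambda$ and $1/(2\Lambda)$. Evaluating at the ideal point shows that the constant is at least $E_\iota(v)-5/\Lambda$.

Now replace every square $t^2$ by $G(t)$ from Lemma~\ref{lem:sq}. Choose the constant $\eta$ so that $\eta$ times the total weight of the squares is at most $\Delta/20$. All our tangents have $|a|\le H$. The resulting objective is therefore at least $E_\iota(v)-\Delta/10$ everywhere, and at most $E_\iota(v)+\Delta/20$ at the ideal point. Up to a known constant, it is a positive combination of $o(d)$ terms $\ell(\text{affine function})$, with total weight $O(1)$. Each of these terms is $O(1)$ at the ideal point.

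\textbf{The data set:} Let $M=c_0d$ for a small constant $c_0$. Turn each term of weight $\omega$ into $\lceil M\omega\rceil$ identical data points. The row is the linear part of the affine function, and the response is minus its constant term. By Lemmas~\ref{lem:gate} and \ref{lem:sq}, all responses are bounded by a constant $B$ that depends only on $\ell$. Let $N_a$ be the number of rows that come from one anchor square, and $N_s$ the number that come from one input square. Since $M/n\to\infty$, we have $nN_a=O(d)$ and $N_s/N_a=(1+o(1))/(4\Lambda)$.

Let $\Pi=\one\one^T/n$. The anchor rows involve only $\gamma$, and their Gram matrix is
\[
\xi^2N_a\big(I-\Pi+g^{-2}\Pi\big).
\]
For large $g$ this is badly conditioned in the direction $\one$. We repair it with one \emph{leverage row}, whose response is $0$ and whose linear form is
\[
\pm V\bar\gamma/g,\qquad V=\xi\sqrt{nN_a(g^2-1)}=O(g\sqrt d).
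\]
This row adds $\xi^2N_a(1-g^{-2})\Pi$ to the Gram matrix, which becomes exactly $\xi^2N_aI$. At the ideal point its loss is $\ell(\pm V)$. If $p=2$, then $V=0$. If $p<2$, then $V=O(d^{1/p}/\ln d)$, and we choose the sign for which the growth assumption holds. In both cases $\ell(\pm V)=o(d)$.

For small $c_0$ there are now at most $d/3$ rows. The columns belonging to $w$ are known and vanish on the anchor and leverage rows. Replace them by an orthonormal basis of their span, and divide the columns belonging to $\gamma$ by $\xi\sqrt{N_a}$. Neither change affects the optimal loss. The only entries of the $\gamma$ columns outside the anchor and leverage rows come from the input squares. They form a matrix of norm at most
\[
2\|Z\|\sqrt{N_s/N_a}\le1/3 .
\]
Without these entries, all the columns are orthonormal. In particular there are at most $d/3$ columns.

Add new columns until there are $d$ of them. Each has entries $1/\sqrt2$ and $-1/\sqrt2$ in two new rows of its own, both with response $B$. By convexity, each such pair contributes exactly $2\ell(-B)$ to the optimal total loss. The number of rows $N$ now lies in $[d,3d]$.

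Finally, multiply the matrix by $\frac34\sqrt N$ to obtain $X$. The singular values of $X/\sqrt N$ lie in $[1/2,1]$. Every row of $X$ has norm at most $\sqrt N$, and $\frac1N\sum_i\|x_i\|^2\ge d/4$, so $\sigma(X)\le\sqrt{12}$. The responses are known. Every entry of $X$ is known or is a known multiple of one entry of $W$.

\textbf{Correctness:} Since $\ell\ge0$, rounding up the multiplicities and adding the leverage row cannot decrease the total loss at any point. At the ideal point they increase it by $o(d)$. Hence, for a known number $C_\iota$,
\[
\big|(N/M)\,\cL^*-C_\iota-E_\iota(v)\big|\le\Delta/10+o(1).
\]
Take $\epsilon=c_0\Delta/30$, using the same $c_0$ for both values of $\iota$. An estimate of $\cL^*$ within $\epsilon$ gives $E_\iota(v)$ within $\Delta/5+o(1)$. So a constant number of runs of an algorithm for $\ell$-LR-Q determine $f(z)$ with bounded error.

\textbf{Complexity:} Computing $f(z)$ from $W$ is the composition of $f$ with the problem in Fact~\ref{f:count}. By Fact~\ref{f:comp} it takes $\Omega(n^{1-\delta}\cdot n/s)$ queries. We have $n=\Omega(d^{1-2\delta})$ and
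\[
n/s=\Omega\big(\min\{n,\;g\sqrt n/\ln n\}\big)=\Omega(d^{1/p-2\delta}).
\]
The number of queries is therefore $\Omega(d^{1+1/p-5\delta})$.
\end{proof}

Combining the four theorems gives the table in the introduction.

\begin{corollary}
If $\ell$ is a polynomial of degree two, then $\alpha(\ell)=1/2$. Every non-quadratic loss has $\alpha(\ell)\ge3/2$. If it has growth $2$, then $\alpha(\ell)=3/2$. If it has growth $p\in(1,2)$, then $1+1/p\le\alpha(\ell)\le3/p$. If it has growth $1$, then $\alpha(\ell)=2$.
\end{corollary}

For $p<2$, the bound of Theorem~\ref{thm:lower} also holds for $\ell$-LR-P, with $\epsilon$ halved. Indeed, a near-optimal $\beta$ has $\cL(\beta)=O(1)$. Since $N\le3d$, the loss of a random row then has variance $O(d)$. By Fact~\ref{f:mean}, $\cL(\beta)$ can be estimated by reading $O(\sqrt d)$ rows in superposition. This costs $O(d^{3/2})$ queries, which is below the lower bound when $\delta$ is small.

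\section{Discussion}
\label{sec:disc}

We have shown that the cheap test of fit quality in Ref.~\cite{wang} is special to least squares. On balanced, well-conditioned data and at constant accuracy, every other convex loss raises the exponent of $d$ from $1/2$ to at least $3/2$. For losses of linear growth the exponent is $2$, which classical sampling already achieves. It follows that the $\tilde O(d\sqrt{Nd})$ query bound of quantum sparsification \cite{lj} cannot be polynomially improved for these losses when $N=\Theta(d)$, even if only the optimal value is wanted. Our results do not affect its speedup in $N$ for unbalanced data.

Wang adopted the balance assumption to keep individual outliers from dominating the fit. Our hard instances satisfy it, and their leverage row is no longer than a constant times the average. That row does its work by being nearly parallel to the coefficient vector, which it allows to be large. Large coefficients are necessary for the exponent $2$. If a minimizer of norm $O(1)$ is promised, then the algorithm of Theorem~\ref{thm:gd} can be run with $R=O(1)$, and it uses $O(d^{3/2}\log d)$ queries for every growth $p\in[1,2]$.

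Several questions remain. For growth $p\in(1,2)$ our bounds do not meet, although both tend to $3/2$ as $p\to2$. For growth $p>2$ we have only the lower bound $3/2$. The accuracy in Theorem~\ref{thm:lower} shrinks with $\delta$, and we do not know the exponent at any one fixed accuracy. Finally, we have kept $\kappa$ constant, and the joint dependence on $d$ and $\kappa$ for robust losses is open.

\begin{thebibliography}{99}
\bibitem{wbl} N. Wiebe, D. Braun and S. Lloyd, Phys. Rev. Lett. \textbf{109}, 050505 (2012).
\bibitem{wang} G. Wang, \emph{Quantum algorithm for linear regression}, Phys. Rev. A \textbf{96}, 012335 (2017), arXiv:1402.0660.
\bibitem{cgj} S. Chakraborty, A. Gily\'en and S. Jeffery, \emph{The power of block-encoded matrix powers}, arXiv:1804.01973.
\bibitem{low} G. H. Low, \emph{Hamiltonian simulation with nearly optimal dependence on spectral norm}, STOC 2019.
\bibitem{brsl} D. W. Berry, A. S. Rawat, S. Simon and G. H. Low, \emph{Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers}, arXiv:2610.02939.
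\bibitem{bhk} C. Bravo-Prieto, A. W. Harrow and R. Kothari, \emph{An optimal quantum linear systems algorithm}, arXiv:2609.35660.
\bibitem{ag} S. Apers and S. Gribling, \emph{Quantum speedups for linear programming via interior point methods}, arXiv:2311.03215.
\bibitem{lj} C. Liu and Z. Ji, \emph{Accelerating regression tasks with quantum algorithms}, arXiv:2509.24757.
\bibitem{cdw} Y. Chen and R. de Wolf, \emph{Quantum algorithms and lower bounds for linear regression with norm constraints}, arXiv:2110.13086.
\bibitem{cd} X. Chen and M. Derezi\'nski, \emph{Query complexity of least absolute deviation regression via robust uniform convergence}, arXiv:2102.02322.
\bibitem{chko} S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul, \emph{The quartic gap between quantum and dequantized algorithms for linear algebra is tight}, arXiv:2610.42069.
\bibitem{aggw} J. van Apeldoorn, A. Gily\'en, S. Gribling and R. de Wolf, \emph{Quantum SDP-solvers: better upper and lower bounds}, Quantum \textbf{4}, 230 (2020).
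\bibitem{bt} M. Bun and J. Thaler, \emph{A nearly optimal lower bound on the approximate degree of AC$^0$}, arXiv:1703.05784.
\bibitem{bkt} M. Bun, R. Kothari and J. Thaler, \emph{The polynomial method strikes back}, arXiv:1710.09079.
\bibitem{amss} S. Apers, F. Magniez, S. Sen and D. Szab\'o, \emph{Quantum property testing in sparse directed graphs}, arXiv:2410.05001.
\bibitem{xs} X. Xie and H. S. Seung, \emph{Equivalence of backpropagation and contrastive Hebbian learning in a layered network}, Neural Comput. \textbf{15}, 441 (2003).
\bibitem{ko} R. Kothari and R. O'Donnell, \emph{Mean estimation when you have the source code; or, quantum Monte Carlo methods}, SODA 2023.
\bibitem{bbcmw} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{hls} P. H{\o}yer, T. Lee and R. \v{S}palek, \emph{Negative weights make adversaries stronger}, STOC 2007.
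\bibitem{lmrss} T. Lee, R. Mittal, B. Reichardt, R. \v{S}palek and M. Szegedy, \emph{Quantum query complexity of state conversion}, FOCS 2011.
\bibitem{kimmel} S. Kimmel, \emph{Quantum adversary (upper) bound}, ICALP 2012.
\bibitem{nw} A. Nayak and F. Wu, \emph{The quantum query complexity of approximating the median and related statistics}, STOC 1999.
\bibitem{tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{cp} M. B. Cohen and R. Peng, \emph{$\ell_p$ row sampling by Lewis weights}, STOC 2015.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991).
\bibitem{amb} A. Ambainis, \emph{Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range}, Theory Comput. \textbf{1}, 37 (2005).
\bibitem{spalek} R. \v{S}palek, \emph{A dual polynomial for OR}, arXiv:0803.4516.
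\end{thebibliography}

\end{document}
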